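# Multi-depot routing with split deliveries: An exact formulation without additional variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study formulations of the multi-depot split-delivery vehicle routing problem (MDSDVRP) whose variables only count edge traversals, single-customer routes and visits. Gouveia, Leitner and Ruthmair showed that their formulations of this type enforce neither the vehicle capacities nor the return of each vehicle to its initial depot. They asked whether linear inequalities can enforce the latter with few additional variables. We give explicit inequalities that enforce both requirements with no additional variables. They remove only infeasible or dominated solutions and retain an optimal one for all metric costs. Their coefficients can be exponential but have polynomial encoding length. For $n$ customers, an integer solution is certified feasible or separated with $O(n\log n)$ arithmetic operations. We also show that removing dominated solutions is essential. With at least two depots, an exact formulation that keeps all feasible solutions of the basic model needs $\Theta(n)$ additional integer variables in the worst case. With one depot, it needs none: a family of valid inequalities with coefficients $0,\pm1,\pm2$ suffices. This gives an exact two-index formulation of the split-delivery vehicle routing problem.

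**Keywords:** vehicle routing, multi-depot, split-delivery, exact formulation, valid inequalities

## 1 Introduction

If every customer is visited once, the edges of a solution determine its routes. Capacity constraints and constraints against paths between different depots can then be written in the edge variables (Belenguer et al., 2011; Bektaş et al., 2017). With split deliveries (Dror and Trudeau, 1990), several routes may meet at a customer, and the edge variables no longer tell how each of them continues.

For the *split-delivery vehicle routing problem (SDVRP)*, edge-based models (Dror et al., 1994; Belenguer et al., 2000) have therefore served as relaxations. Exact methods follow one of two lines. The first adds variables, for instance for vehicles, pairs of consecutive edges, or routes (Ozbaygin et al., 2018; Munari and Savelsbergh, 2022; Balster et al., 2023). The second examines each integer solution of the relaxation with an auxiliary integer program and, if necessary, discards it by a feasibility cut (Archetti et al., 2014; Bianchessi and Irnich, 2019; Gamst et al., 2024). A cut that forbids the support of a solution also removes all feasible solutions within that support, so the best of these has to be computed separately.

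Gouveia et al. (2023) extended the second line to the *multi-depot split-delivery vehicle routing problem (MDSDVRP)*. They introduced new capacity constraints and the multi-leg path-forcing constraints, which dominate their other depot-consistency constraints. Their Theorems 2 and 9 show that these families still admit solutions that exceed a vehicle capacity or in which a vehicle cannot return to its depot. They note that no sufficient set of capacity constraints is known in this variable space. They also leave open whether linear inequalities can ensure depot consistency without a significant number of new variables. We are not aware of later work that settles either point.

The MDSDVRP is defined by a set $D$ of $m$ depots, a set $C$ of $n$ customers with positive integer demands $q_i$, and $K$ vehicles of integer capacity $Q\ge1$. The edge set $E$ consists of the set $E_C$ of all customer pairs and the set $E_D$ of all depot–customer pairs. Edge costs $c_e\ge 0$ satisfy the triangle inequality. A route leaves a depot, visits distinct customers, and returns to the same depot. It delivers nonnegative amounts whose sum, its *load*, is at most $Q$. The task is to meet all demands with at most $K$ routes of minimum total cost. The SDVRP is the case $m=1$.

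### 1.1 Scientific contribution and outline

All results refer to the variables of Gouveia et al. (2023) and to their basic model, in which the customer edges of a solution form a forest. The contributions are:

- An exact formulation of the MDSDVRP in these variables, with explicit inequalities and polynomial-time separation of integer solutions (Theorem 3, the main result). The inequalities do not depend on the costs. Like the subtour elimination constraints of the basic model, they exclude some feasible but dominated solutions.
- A proof that such an exclusion is necessary. For $m\ge2$ and $n\ge9$, there are instances on which no family of valid inequalities ensures depot consistency. An exact formulation that keeps all feasible solutions of the basic model needs at least $\lfloor (n-1)/4\rfloor-1$ additional integer variables on them, while $\lfloor (n-1)/2\rfloor$ always suffice (Theorems 4 and 5).
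- Valid capacity constraints with small coefficients that are sufficient for one depot (Theorem 2 and Corollary 1).
- A feasibility check with $O(n\log n)$ arithmetic operations, in place of route enumeration followed by an integer program (Theorem 1).

Section 2 recalls the model and Section 3 describes the feasibility check. Sections 4 and 5 treat capacity and depot-consistency constraints, and Section 6 concludes. All proofs are in the appendix.

### 1.2 Solution properties

We use one known result. It is due to Dror and Trudeau (1990) for one depot and is stated for several depots as Properties 1 and 2 of Gouveia et al. (2023).

**Property 1.** *Every feasible instance has an optimal solution in which each customer edge is traversed at most once and the traversed customer edges form a forest.*

### 1.3 Notation

We write $\delta(i)$ for the set of edges at node $i$, and $\delta_C(i)$ and $\delta_D(i)$ for its customer and depot edges. The set of edges with both ends in $S$ is $E(S)$. For a vector $X$ and an index set $M$, let $X(M)=\sum_{j\in M}X_j$. Each customer $i$ is assigned to one nearest depot $d$. We put $c_i=2c_{di}$ and let $N(d)$ be the set of customers assigned to $d$.

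## 2 Basic model

Variable $y_i$ counts the single-customer routes to $i$, all of which start at its nearest depot. Variable $x_e$ counts the traversals of $e$ by routes with at least two customers. Variable $z_i$ counts the routes that visit node $i$.

$$
\begin{aligned}
\min\ & \sum_{e\in E}c_ex_e+\sum_{i\in C}c_iy_i && &&\text{(1a)}\\
& x(\delta(i))+2y_i=2z_i && \forall i\in C &&\text{(1b)}\\
& x(\delta(d))+2y(N(d))=2z_d && \forall d\in D &&\text{(1c)}\\
& z(D)\le K && &&\text{(1d)}\\
& x(E(S))\le |S|-1 && \forall\, \emptyset\ne S\subseteq C &&\text{(1e)}\\
& x(\delta_D(i))+y_i\le z_i && \forall i\in C &&\text{(1f)}\\
& x,y,z\ge0 \text{ integer},\quad x_e\le 1 && \forall e\in E_C &&\text{(1g)}
\end{aligned}
$$

This is the model of Gouveia et al. (2023) with their symmetry breaking constraints (1f). We omit their capacity and depot-consistency constraints, as well as some bounds and strengthening inequalities that we do not need.

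A solution $p=(x,y,z)$ of (1b)–(1g) is called a *candidate*. Its customer edges form a forest $F(p)$ on $C$. If $\deg(i)$ is the degree of $i$ in this forest, then, given (1b), constraint (1f) is equivalent to $x(\delta_D(i))\le\deg(i)$.

A candidate is *feasible* if some solution of the MDSDVRP has exactly these counts. An inequality is *valid* if all feasible candidates satisfy it. By Property 1, a cheapest feasible candidate is optimal for the MDSDVRP.

## 3 Feasibility check for integer solutions

Let $p$ be a candidate and choose a root in each component of $F(p)$. Let $V_v$ consist of customer $v$ and its descendants. Put $\kappa_v=1$ if $v$ has a parent and $\kappa_v=0$ otherwise.

The check proceeds from the leaves to the roots. Each non-root $v$ hands its parent an *item* $(\gamma_v,\ell_v)$, consisting of a depot and a size in $[0,Q]$. The route on the edge from $v$ to its parent must belong to depot $\gamma_v$ and must deliver at least $\ell_v$ within $V_v$. The depot is found by parity, as for $T$-joins in a forest.

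A *packing* assigns items to bins so that each bin holds at most two items, of total size at most $Q$. Bins may be empty. For a multiset $A$ of items, let $\beta(A)$ be the least number of bins needed, and let $\tau(A)=2\beta(A)-|A|$. Then $0\le\tau(A)\le|A|$ and $\tau(A)\equiv|A| \pmod 2$. Inserting an item raises $\beta$ by $0$ or $1$, and hence changes $\tau$ by $\pm1$.

Suppose that the children of $v$ have been processed. Let $A_v$ be the multiset of their items, and let $A_{dv}$ contain those with depot $d$. Let $B_v$ be $q_v$ plus the total size of $A_v$. Customer $v$ *passes* if it satisfies the following three tests.

- **(T1)** Exactly $\kappa_v$ depots $d$ have $x_{dv}+|A_{dv}|$ odd. If $\kappa_v=1$, this depot is $\gamma_v$. Moreover, $x_{dv}\le f_{dv}$ for all $d$, where $f_{dv}=|A_{dv}|+1$ if $\kappa_v=1$ and $d=\gamma_v$, and $f_{dv}=|A_{dv}|$ otherwise.
- **(T2)** $\beta(A_{dv})\le s_{dv}$ for all $d$, where $s_{dv}=(f_{dv}+x_{dv})/2$.
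- **(T3)** $B_v\le Qz_v$.

Under (T1), each $s_{dv}$ is an integer with $f_{dv}/2\le s_{dv}\le f_{dv}$, and $\sum_d s_{dv}=z_v-y_v$.

Let $v$ be a non-root that passes, and let $d=\gamma_v$. A *marked packing* is a packing of $A_{dv}$ into $s_{dv}$ bins, one of which is marked and holds at most one item. Such a packing exists by (T2) and since $|A_{dv}|<2s_{dv}$. Let $a_v$ be the least possible total size in the marked bin, and put

$$\ell_v=\max\{a_v,\ B_v-Q(z_v-1)\}.\tag{2}$$

By (T3), $\ell_v\le Q$. The item of $v$ depends only on the values $x_e$ of edges incident to $V_v$ and on the values $z_i$, $i\in V_v$.

**Theorem 1.** *For any choice of roots, a candidate is feasible if and only if all customers pass. Given the nonzero entries of the candidate, this can be decided with $O(n\log n)$ arithmetic operations.*

## 4 Capacity constraints

Let $H$ be a tree with node set $S\subseteq C$ and edge set $E_H\subseteq E_C$, and let $b\in\mathbb Z_{\ge0}^S$. A *cover* of $(H,b)$ is a multiset of paths in $H$, single nodes included, that uses each edge of $H$ exactly once. Each path makes nonnegative deliveries to its nodes with load at most $Q$, and node $i$ receives $b_i$ in total. The *size* of a cover is the sum of the numbers of nodes of its paths. Let $\rho(H,b)$ be the least size of a cover.

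For $U\subseteq S$, let $q^U$ equal $q$ on $S\setminus U$ and zero on $U$. The *tree capacity constraints* are

$$z(S)-y(U)+2\big(|E_H|-x(E_H)\big)\ \ge\ \rho(H,q^U)\qquad\forall H,\ \forall U\subseteq S.\tag{3}$$

They are related in spirit to the infeasible-path and path-matching constraints of Bianchessi and Irnich (2019). The difference is that they bound the number of visits on an arbitrary tree.

**Theorem 2.** *Constraints (3) are valid for any number of depots. If $m=1$, a candidate is feasible if and only if it satisfies all of them. In that case, a constraint violated by an infeasible candidate can be found, together with its right-hand side, with $O(n\log n)$ arithmetic operations.*

Consider the example behind Theorem 2 of Gouveia et al. (2023). It is a star with center demand 2 and leaf demands $2,2,2,6$, and $Q=7$. The candidate visits the center twice and each leaf once, so $z(S)=6$. Since $\rho(H,q)=7$, it violates (3) for $U=\emptyset$.

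In the classical two-index model of the SDVRP, $\hat x_e$ counts all traversals of $e$, including those by single-customer routes. The edge variables alone suffice in this model.

**Corollary 1.** *Let $D=\{0\}$. Let $\hat x\ge0$ be an integer vector that is binary on $E_C$, satisfies (1e), has even degree at every customer, and satisfies $\hat x(\delta(0))\le 2K$. Then $\hat x$ is the traversal vector of an SDVRP solution if and only if*

$$\tfrac12\sum_{i\in S}\hat x(\delta(i))+2\big(|E_H|-\hat x(E_H)\big)\ge\rho(H,q)\qquad\forall H.\tag{4}$$

## 5 Depot-consistency constraints

Section 5.1 gives inequalities that enforce depot consistency and capacities together. Section 5.2 shows that valid inequalities cannot achieve this.

### 5.1 Subtree constraints

The variables $x_{dv}$ are general integers, so the usual no-good cuts for binary variables do not apply. We first identify a set of feasible candidates that contains an optimal solution. In this set, the variables at a customer are almost determined by those of its descendants.

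For a multiset $A$ of items, let $A_d$ be its part with depot $d$, let $\|A\|$ be its total size, and put

$$\zeta_v(A)=\max\Big\{\sum_{d\in D}\beta(A_d),\ \Big\lceil\frac{q_v+\|A\|}{Q}\Big\rceil\Big\}.$$

Inserting an item raises $\zeta_v$ by $0$ or $1$. If $v$ is a root and passes, then $x_{dv}\ge\tau(A_{dv})$ for all $d$, and $z_v\ge\zeta_v(A_v)$. We call a feasible candidate *reduced* if, for every customer $v$, choosing $v$ as a root gives

$$x_{dv}=\tau(A_{dv})\quad\forall d\in D,\qquad z_v=\zeta_v(A_v).\tag{5}$$

**Lemma 1.** *For every feasible candidate there is a reduced candidate with the same forest, no more routes, and no greater cost.*

To define the inequalities, fix any candidate $\bar p$, feasible or not, and roots for $\bar F=F(\bar p)$. The sets $V_v$ and the numbers $\kappa_v$ now refer to $\bar F$. We define *regular* customers from the leaves upwards.

Let $v$ be a customer whose proper descendants are all regular. They pass the tests by Lemma 2 below, so the multiset $\bar A_v$ of the children's items is defined. Put

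$$\bar\tau_{dv}=\tau(\bar A_{dv}),\qquad \bar\zeta_v=\zeta_v(\bar A_v),\qquad \sigma_{dv}=\operatorname{sign}(\bar x_{dv}-\bar\tau_{dv})\in\{-1,0,1\}.$$

With these constants, define three affine functions of $p=(x,y,z)$:

$$
\begin{aligned}
g_v(p)&=\kappa_v-\sum_{d\in D}\sigma_{dv}(x_{dv}-\bar\tau_{dv}),\\
h_v(p)&=\begin{cases}z_v-\bar\zeta_v&\text{if }\bar z_v\le\bar\zeta_v,\\ \bar\zeta_v+\kappa_v-z_v&\text{otherwise,}\end{cases}\\
\Delta_v(p)&=\sum_{e\in\delta_C(v)\cap\bar F}(1-x_e)+\sum_{e\in\delta_C(v)\setminus\bar F}x_e .
\end{aligned}
$$

Customer $v$ is *regular* if $g_v(\bar p)=h_v(\bar p)=0$.

**Lemma 2.** *If all proper descendants of $v$ are regular, then $g_v(\bar p)\le0$ and $h_v(\bar p)\le0$. If $v$ is regular, it passes the tests. A regular root satisfies (5).*

Take any candidate $\bar p$, any choice of roots, and any customer $r$ whose proper descendants are all regular. The associated *subtree constraint* is

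$$\Phi_r(p):=\sum_{v\in V_r}4^{\operatorname{dist}(v,r)}\big(g_v(p)+h_v(p)+4\Delta_v(p)\big)\ \ge\ 0,\tag{6}$$

where $\operatorname{dist}$ counts edges in $\bar F$. The geometric weights are the usual device for expressing a lexicographic order. The family (6) is finite and does not depend on the costs. Its coefficients are integers of absolute value at most $2\cdot4^n$, and its constant terms have polynomial encoding length.

**Theorem 3.** *The following hold for any number of depots and any $q$, $Q$ and $K$.*

1. *The candidates that satisfy all subtree constraints (6) are exactly the reduced candidates. In particular, they respect all vehicle capacities and every vehicle returns to its initial depot.*
2. *For all nonnegative costs satisfying the triangle inequality, model (1) with constraints (6) is feasible if and only if the MDSDVRP instance is, and the optimal values agree.*
3. *Given a candidate, $O(n\log n)$ arithmetic operations suffice either to certify that it is feasible or to find a customer $r$ whose constraint (6) it violates.*

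As an example, let $Q\ge q(C)$ and $D=\{1,2\}$. Consider a star with root $v$ and four leaves $u$, each joined once to a depot $d(u)$, with two leaves per depot. Let $\bar x_{1v}=\bar x_{2v}=1$ and $\bar y=0$. For $K\ge 6$, two disjoint copies of this star form a candidate. It is infeasible, since three edges at $v$ must belong to routes of depot 1. The leaves are regular, and (6) for $r=v$ reads

$$x_{1v}+x_{2v}+z_v-2\ \le\ 4\Delta_v+4\sum_u\big(z_u-x_{d(u)u}+4\Delta_u\big).$$

At the candidate, the left-hand side is 3 and the right-hand side is 0.

All valid inequalities, such as (3) and the multi-leg path-forcing constraints, can be added to the formulation of Theorem 3.

### 5.2 Formulations that keep all feasible candidates

A *lossless formulation with $k$ additional integer variables* is a convex set $P$ of triples $(p,w,u)$, with $w\in\mathbb R^k$ and $u$ of any dimension, that has the following property. An integer vector $p$ is a feasible candidate if and only if $(p,w,u)\in P$ for some integer $w$ and real $u$. Any number of constraints and continuous variables is thus allowed. By Theorem 2, $k=0$ is possible for one depot.

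**Theorem 4.** *Let $2\le b\le m$ and $I=\lfloor (n-1)/(2b)\rfloor\ge2$. Let $q_i=2m$ for all $i$, $Q=2mn$, and $K=n$. Then there are $2^{(b-1)(I-1)}$ feasible candidates such that the midpoint of any two of them is an infeasible candidate. Every lossless formulation has at least $(b-1)(I-1)$ additional integer variables.*

The second claim follows from the first by the midpoint argument of Lubin et al. (2017, Lemma 2). In these instances one vehicle can carry the total demand, so the obstruction is depot consistency alone. The case $b=2$ extends Theorem 9 of Gouveia et al. (2023) from one family of valid inequalities to all of them.

**Corollary 2.** *For all $m\ge2$ and $n\ge9$, there is an instance with non-binding capacities and an infeasible candidate that satisfies every valid linear inequality.*

The bound of Theorem 4 has the right order of magnitude.

**Theorem 5.** *Every instance has a lossless formulation, given by a polytope, with $\lfloor (n-1)/2\rfloor$ additional integer variables.*

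For $m\ge2$, the worst-case number of additional integer variables is therefore $\Theta(n)$. Taking $b=\min\{m,\lceil\sqrt n\rceil\}$ shows that it is at least $n/2-O(n/m+\sqrt n)$. The two bounds thus agree asymptotically when both $m$ and $n$ grow.

## 6 Conclusions

The MDSDVRP has an exact formulation in the variables of Gouveia et al. (2023). With one depot, valid inequalities are enough. With several depots, one must in general either give up dominated solutions or add linearly many integer variables.

We have not carried out computational experiments, and we make no claim about the strength of the linear relaxations. Our separation results concern integer solutions only. The coefficients of (6) grow exponentially with the depth of the subtree, which may cause numerical difficulties on deep trees. It remains open whether polynomially bounded coefficients suffice for several depots, and how hard it is to separate fractional solutions.

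## References

C. Archetti, N. Bianchessi, and M. G. Speranza. Branch-and-cut algorithms for the split delivery vehicle routing problem. *European Journal of Operational Research*, 238(3):685–698, 2014.

I. Balster, T. Bulhões, P. Munari, A. A. Pessoa, and R. Sadykov. A new family of route formulations for split delivery vehicle routing problems. *Transportation Science*, 2023. doi:10.1287/trsc.2022.0085.

T. Bektaş, L. Gouveia, and D. Santos. New path elimination constraints for multi-depot routing problems. *Networks*, 70(3):246–261, 2017.

J.-M. Belenguer, M. Martinez, and E. Mota. A lower bound for the split delivery vehicle routing problem. *Operations Research*, 48(5):801–810, 2000.

J.-M. Belenguer, E. Benavent, C. Prins, C. Prodhon, and R. W. Calvo. A branch-and-cut method for the capacitated location-routing problem. *Computers & Operations Research*, 38(6):931–941, 2011.

N. Bianchessi and S. Irnich. Branch-and-cut for the split delivery vehicle routing problem with time windows. *Transportation Science*, 53(2):442–462, 2019.

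M. Dror and P. Trudeau. Split delivery routing. *Naval Research Logistics*, 37(3):383–402, 1990.

M. Dror, G. Laporte, and P. Trudeau. Vehicle routing with split deliveries. *Discrete Applied Mathematics*, 50(3):239–254, 1994.

M. Gamst, R. M. Lusby, and S. Ropke. Exact and heuristic methods for the split delivery vehicle routing problem. *Transportation Science*, 2024. doi:10.1287/trsc.2022.0353.

L. Gouveia, M. Leitner, and M. Ruthmair. Multi-depot routing with split deliveries: Models and a branch-and-cut algorithm. *Transportation Science*, 2023. doi:10.1287/trsc.2022.1179. Statements are numbered as in the preprint of October 27, 2021.

M. Lubin, I. Zadik, and J. P. Vielma. Regularity in mixed-integer convex representability. arXiv:1706.05135, 2017.

P. Munari and M. Savelsbergh. Compact formulations for split delivery routing problems. *Transportation Science*, 2022.

G. Ozbaygin, O. Karasan, and H. Yaman. New exact solution approaches for the split delivery vehicle routing problem. *EURO Journal on Computational Optimization*, 6(1):85–115, 2018.

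## Appendix

## A Proofs

### A.1 Proofs of Section 3 (feasibility check)

*Proof of Theorem 1.* **Necessity.** Fix routes that realize $p$. We show from the leaves upwards that every customer $v$ passes. We also show that, for a non-root $v$, the route on its parent edge belongs to $\gamma_v$ and delivers at least $\ell_v$ within $V_v$.

Assume this for the children of $v$. A multi-customer route from depot $d$ that visits $v$ uses two edges at $v$, and at least one of them is a customer edge. So the number of customer edges at $v$ used by routes from $d$ is at least $x_{dv}$ and has the same parity. This number is $|A_{dv}|$, plus one if the parent edge is used by a route from $d$. Hence (T1) holds, $\gamma_v$ is the depot of the route on the parent edge, and exactly $s_{dv}$ multi-customer routes from $d$ visit $v$.

Regard these routes as bins, and put the item of each child into the route that uses the edge to that child. This is a packing, which gives (T2). The $z_v$ routes visiting $v$ deliver at least $B_v$ within $V_v$, which gives (T3).

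The route on the parent edge uses at most one edge to a child. It can serve as the marked bin, so it delivers at least $a_v$ within $V_v$. The other $z_v-1$ routes deliver at most $Q$ each, so it also delivers at least $B_v-Q(z_v-1)$ there.

**Sufficiency.** We build routes from the leaves upwards. After processing a non-root $v$, we keep one *open path*. It starts at $\gamma_v$, runs through $V_v$, ends with the parent edge of $v$, and has load at most $\ell_v$.

At $v$, pack each $A_{dv}$ into $s_{dv}$ bins. If $v$ has a parent, use for $\gamma_v$ a marked packing that attains $a_v$, and add the parent edge to the marked bin. Identify each item with the edge to its child. The bins of depot $d$ then contain $f_{dv}\ge s_{dv}$ edges. As long as one of them is empty, another contains two edges, and we move a child edge from that bin to the empty one. Afterwards exactly $2s_{dv}-f_{dv}=x_{dv}$ bins contain a single edge. Add a copy of $\{d,v\}$ to each of them.

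Join the two edges of every bin at $v$. Each unmarked bin yields a route that starts and ends at $d$, and the marked bin yields the open path of $v$. Add $y_v$ single-customer routes. Now $z_v$ routes or paths visit $v$, and their total load is at most $B_v-q_v$.

Deliver $q_v$ by filling the unmarked ones first. By (T3), the whole demand fits. The load of the open path either stays at most $a_v$, or all other routes are full and it is at most $B_v-Q(z_v-1)$. In the end, the number of routes is $z(D)\le K$ by (1c) and (1d).

**Running time.** By (1f), a candidate has $O(n)$ nonzero entries. Only depots with an item or a positive $x_{dv}$ need to be considered at $v$. On a sorted list, $\beta$ is computed in linear time by the standard greedy rule: put the largest remaining item into a new bin, and add the smallest one if it fits.

Write $A=A_{\gamma_vv}$ and $s=s_{\gamma_vv}$. If $\beta(A)\le s-1$, then $a_v=0$. Otherwise $a_v$ is the least size of an item whose removal leaves $\beta\le s-1$. This condition is monotone in the size, so binary search applies. Customer $v$ thus needs $O(1+\deg(v)\log n)$ operations. □

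### A.2 Proofs of Section 4 (capacity constraints)

A cover of a rooted tree is *marked* if one path that has the root as an end node is distinguished. This path may be a single node. A rooted tree with given demands is *$(\omega,\ell)$-tight* if every marked cover has size at least $\omega$, and the marked path has load at least $\ell$ whenever the size equals $\omega$. We write $H_u$ for the subtree of $H$ formed by $u$ and its descendants.

**Lemma 3.** *Let $H$ have root $v$ and demands $b$. Suppose that $H_u$ is $(\omega_u,\ell_u)$-tight for each child $u$ of $v$, with $0\le\ell_u\le Q$. Let $A$ be the multiset of the sizes $\ell_u$, and let $B=b_v+\sum_u\ell_u$. Consider a cover of size at most $t+\sum_u\omega_u$.*

*(a) Node $v$ lies on at most $t$ paths, $\beta(A)\le t$, and $B\le Qt$.*

*(b) If the cover is marked and the marked path has load $\lambda$, then $B-Q(t-1)\le\lambda$. Moreover, $A$ has a packing into $t$ bins in which one bin holds at most one item and has total size at most $\lambda$.*

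*Proof.* Restrict the cover to $H_u$ and mark the remainder of the path through $\{u,v\}$. Let $\lambda_u$ be the load of this remainder. Call $u$ *light* if $\lambda_u<\ell_u$, and let $k$ be the number of light children. By tightness, the restrictions have total size at least $\sum_u\omega_u+k$. So $v$ lies on $j\le t-k$ paths.

Use these $j$ paths as bins for the children that are not light, and give each light child a bin of its own. This packs $A$ into at most $t$ bins. The marked path uses at most one edge at $v$, so its bin has the property claimed in (b).

The $j$ paths have total load at least $b_v+\sum_u\lambda_u\ge B-Qk$. This total is at most $Qj$, and in the marked case it is at most $Q(j-1)+\lambda$. Both inequalities for $B$ now follow from $j+k\le t$. □

**Lemma 4.** *Let $p$ be a candidate and $r$ a customer whose proper descendants all pass. Suppose that $r$ satisfies (T1) but violates (T2) or (T3). Then there are a subtree $H$ of $F(p)$ with root $r$ and node set $S\subseteq V_r$, a set $U\subseteq S$, and depots $d_i$, $i\in U$, such that*

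$$z(S\setminus U)+\sum_{i\in U}s_{d_ii}<\rho(H,q^U).\tag{7}$$

*Every edge of $H$ at a node $i\in U$ has depot $d_i$, where the parent edge of a node $u$ is said to have depot $\gamma_u$. Each $i\in U$ either violates (T2) or has $a_i>0$.*

*Proof.* We construct $H$ from the top down. If $r$ violates (T3), let $r\notin U$. Otherwise put $r$ into $U$, and let $d_r$ be a depot for which (T2) fails.

For a node $i\notin U$ of $H$, include all its children whose items have positive size. For $i\in U$, include only those among them that have depot $d_i$.

An included child $i$ stays outside $U$ if $\ell_i=B_i-Q(z_i-1)$. Otherwise $\ell_i=a_i>0$, and we put $i$ into $U$ with $d_i=\gamma_i$. The last two claims of the lemma hold by construction.

Let $t_i=z_i$ for $i\notin U$ and $t_i=s_{d_ii}$ for $i\in U$. Let $\omega_i$ be the sum of these numbers over $H_i$. We show by induction that $H_i$, with demands $q^U$, is $(\omega_i,\ell_i)$-tight for every $i\ne r$.

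Take a marked cover of $H_i$ of size at most $\omega_i$ whose marked path has load $\lambda$. Apply Lemma 3(b) with $t=t_i$.

- If $i\notin U$, then $B=B_i$, and so $\lambda\ge\ell_i$.
- If $i\in U$, we obtain a packing of the positive items of $A_{d_ii}$ into $s_{d_ii}$ bins. Counting one place for the marked bin and two for each other bin, there are $2s_{d_ii}-1\ge|A_{d_ii}|$ places. So the items of size zero can be added, which gives a marked packing. Hence $\lambda\ge a_i=\ell_i$.

Suppose that some marked cover had size less than $\omega_i$. Add the single-node path $i$ with load zero and mark it instead. The result has size at most $\omega_i$ and $\lambda=0<\ell_i$, contrary to what we have just shown. This proves tightness.

Finally, suppose that $H$ had a cover of size at most $\omega_r$. Apply Lemma 3(a) with $t=t_r$. If $r\notin U$, it gives (T3). If $r\in U$, it gives (T2) for $d_r$, since the items of size zero fit into the $2s_{d_rr}\ge|A_{d_rr}|$ places. Both contradict the choice made at $r$, and (7) follows. □

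**Lemma 5.** *The value $\rho(H,b)$ can be computed with $O(n\log n)$ arithmetic operations.*

*Proof.* Root $H$ and proceed from the leaves upwards. At $v$, let $A$ be the multiset of the sizes $\ell_u$ of the children, let $B=b_v+\sum_u\ell_u$, and put

$$t_v=\max\{\lceil\deg_H(v)/2\rceil,\ \beta(A),\ \lceil B/Q\rceil\}.$$

For a non-root $v$, compute $\ell_v$ by (2), using $t_v$ bins and $z_v=t_v$. Join paths as in the proof of Theorem 1, but without depot edges and with empty bins taken as single-node paths. This gives a cover of size $t(S)$.

Let $\omega_v$ be the sum of the $t_i$ over $H_v$. We show by induction that $H_v$ is $(\omega_v,\ell_v)$-tight for every non-root $v$. Write the size of a marked cover of $H_v$ as $t+\sum_u\omega_u$, with the sum taken over the children. By Lemma 3(a), $v$ lies on at most $t$ paths. One of them ends at $v$, so $v$ has at most $2t-1$ children and $\deg_H(v)\le2t$. Together with the other claims of Lemma 3(a), this gives $t\ge t_v$. If $t=t_v$, Lemma 3(b) shows that the marked path has load at least $\ell_v$.

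At the root, Lemma 3(a) shows in the same way that every cover has size at least $t(S)$. Hence $\rho(H,b)=t(S)$. The running time is as in Theorem 1. □

*Proof of Theorem 2.* Take routes that realize a feasible candidate, and keep only their nodes in $S$ and their edges in $E_H$. This leaves paths of total size $z(S)$, which use each edge of $H$ at most once. Cancel all deliveries to $U$, and remove the $y(U)$ paths that come from single-customer routes to $U$. Add each of the $|E_H|-x(E_H)$ unused edges as a path with load zero. The result is a cover of $(H,q^U)$ whose size is the left-hand side of (3). So (3) is valid.

Now let $D=\{d\}$. Then (T1) follows from (1b) and (1f), and $s_{di}=z_i-y_i$. By Theorem 1, an infeasible candidate has a customer $r$ to which Lemma 4 applies. The resulting tree satisfies $x(E_H)=|E_H|$, so (7) says that (3) is violated. The construction in Lemma 4 takes linear time after the feasibility check, and Lemma 5 gives the right-hand side. □

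*Proof of Corollary 1.* Necessity follows from (3) with $U=\emptyset$. For sufficiency, put

$$z_i=\tfrac12\hat x(\delta(i))\ \ (i\in C\cup\{0\}),\qquad y_i=\max\{0,z_i-\deg(i)\},\qquad x_{0i}=\hat x_{0i}-2y_i\ \ (i\in C),$$

and let $x=\hat x$ on $E_C$. Then $0\le x_{0i}\le\deg(i)$, and $z_0$ is an integer because the sum of all degrees is even. So this is a candidate.

Suppose that it is infeasible, and take $H$ and $U$ from Lemma 4. If $y_i>0$, then $s_{0i}=\deg(i)$, so there is a separate bin for each edge at $i$. In that case (T2) holds at $i$, and $a_i=0$ if $i$ has a parent. Hence $y(U)=0$. Now (7) gives $z(S)<\rho(H,q^U)\le\rho(H,q)$, which violates (4). □

### A.3 Proofs of Section 5.1 (subtree constraints)

*Proof of Lemma 1.* Let $p$ be feasible and suppose that (5) fails at $v$. Choose $v$ as a root and put

$$x'_{dv}=\tau(A_{dv})\ \ \forall d\in D,\qquad z'_v=\zeta_v(A_v),\qquad y'_v=z'_v-\sum_d\beta(A_{dv})\ge0.$$

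Recompute the variables $z_d$ by (1c), and keep all other values. Each $x_{dv}-x'_{dv}$ is even and nonnegative, so the new $z_d$ are integers. Constraints (1b) and (1f) hold at $v$ because $\tau(A)=2\beta(A)-|A|\le|A|$. Let

$$R=\tfrac12\sum_d(x_{dv}-x'_{dv})=\sum_d\big(s_{dv}-\beta(A_{dv})\big).$$

Since $z'_v\le z_v$, we have $y'_v-y_v\le R$. The number of routes changes by $y'_v-y_v-R\le0$, so $p'$ is a candidate. We have removed $2R$ traversals of depot edges at $v$, each of cost at least $c_v/2$. We have added at most $R$ single-customer routes, each of cost $c_v$. So the cost does not increase.

The tests at all other customers are unchanged, because $v$ is a root. Customer $v$ passes by construction. By Theorem 1, $p'$ is feasible. The nonnegative integer $x(E_D)+z(C)$ has strictly decreased, so repeating this step ends with a reduced candidate. □

*Proof of Lemma 2.* We have $g_v(\bar p)=\kappa_v-\sum_d|\bar x_{dv}-\bar\tau_{dv}|$. By (1b) and $\bar\tau_{dv}\equiv|\bar A_{dv}|$,

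$$\sum_d|\bar x_{dv}-\bar\tau_{dv}|\equiv\bar x(\delta_D(v))+\deg(v)-\kappa_v\equiv\kappa_v\pmod2 .$$

The sum is therefore at least $\kappa_v$, and $g_v(\bar p)\le0$. The inequality $h_v(\bar p)\le0$ follows from the definition, since $\bar z_v$ and $\bar\zeta_v$ are integers.

Let $v$ be regular. Then $\bar z_v\in\{\bar\zeta_v,\bar\zeta_v+\kappa_v\}$, which implies (T3). If $\kappa_v=0$, then $\bar x_{dv}=\bar\tau_{dv}$ for all $d$, so (5) holds. If $\kappa_v=1$, the same equation holds for all depots but one, and for that depot $\bar x_{dv}=\bar\tau_{dv}\pm1$. In both cases, (T1) follows from $\bar\tau_{dv}\equiv|\bar A_{dv}|$ and $\bar\tau_{dv}\le|\bar A_{dv}|$. Also, $s_{dv}\ge(|\bar A_{dv}|+\bar\tau_{dv})/2=\beta(\bar A_{dv})$ for all $d$, which is (T2). □

*Proof of Theorem 3.* **Reduced candidates satisfy (6).** Fix the candidate $\bar p$ and the roots that define the constraint, and let $p$ be reduced. For each $v$ whose proper descendants are all regular, we prove two claims by induction.

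- (a) $\Phi_v(p)\ge0$.
- (b) If $v$ is a regular non-root and $\Phi_v(p)=0$, then $p$ and $\bar p$ agree on all edges incident to $V_v$ and on all $z_i$, $i\in V_v$.

By the definition of $\Phi_v$,

$$\Phi_v(p)=g_v(p)+h_v(p)+4W,\qquad W=\Delta_v(p)+\sum_{u}\Phi_u(p),$$

where $u$ ranges over the children of $v$ in $\bar F$. All terms of $W$ are nonnegative integers, by induction. Let $k$ be the number of children $u$ with $\Phi_u(p)>0$ plus the number of edges of $F(p)\setminus\bar F$ at $v$. Then $k\le W$.

Run the feasibility check on $p$ with $v$ as a root, and let $A$ be the multiset of items that $v$ receives. Consider a child $u$ of $v$ in $\bar F$ with $\Phi_u(p)=0$. By (b), it is also a child of $v$ in $F(p)$, with the same descendants and the same variable values on them. So it hands over the same item as in $\bar p$.

Consequently, $A$ arises from $\bar A_v$ by at most $k$ operations, each of which deletes, inserts or replaces one item, followed by at most $\kappa_v$ insertions. The last insertion accounts for the parent of $v$ in $\bar F$.

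An insertion changes the vector $(\tau(A_d))_{d\in D}$ by 1 in the $\ell_1$-norm and raises $\zeta_v$ by 0 or 1. So each of the $k$ operations changes this vector by at most 2 and $\zeta_v$ by at most 1. Since $p$ satisfies (5) at $v$,

$$\sum_d|x_{dv}-\bar\tau_{dv}|\le2k+\kappa_v,\qquad \bar\zeta_v-k\le z_v\le\bar\zeta_v+\kappa_v+k.\tag{8}$$

It follows that $g_v(p)\ge-2k$ and $h_v(p)\ge-k$. Hence $\Phi_v(p)\ge4W-3k\ge W\ge0$, which is (a).

Now let $v$ be a regular non-root with $\Phi_v(p)=0$. Then $W=k=0$, and therefore $g_v(p)=h_v(p)=0$. From $W=0$ and induction, $p$ and $\bar p$ agree on the customer edges at $v$ and on the subtrees of all its children. From $h_v(p)=h_v(\bar p)=0$ we get $z_v=\bar z_v$.

By regularity, exactly one depot $\gamma$ has $\sigma_{\gamma v}\ne0$, and $\bar x_{\gamma v}=\bar\tau_{\gamma v}+\sigma_{\gamma v}$. So $g_v(p)=0$ gives $x_{\gamma v}=\bar x_{\gamma v}$. For $d\ne\gamma$, inequality (8) with $k=0$ then forces $x_{dv}=\bar\tau_{dv}=\bar x_{dv}$. This proves (b).

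**Candidates that satisfy (6) are reduced.** Let $\bar p$ be a candidate and choose any roots. Suppose that some customer is not regular. Then there is such a customer $r$ whose proper descendants are all regular. Every $\Delta_v$ vanishes at $\bar p$, so Lemma 2 gives

$$\Phi_r(\bar p)=g_r(\bar p)+h_r(\bar p)\le-1.$$

Thus $\bar p$ violates a constraint (6) that it defines itself.

If $\bar p$ satisfies all constraints (6), then all customers are regular for every choice of roots. By Lemma 2 and Theorem 1, $\bar p$ is feasible, and (5) holds at the roots. Any customer can be chosen as a root, so $\bar p$ is reduced. This completes the proof of claim 1.

Claim 2 follows from claim 1, Property 1 and Lemma 1.

For claim 3, choose one set of roots and test regularity from the leaves upwards. This requires the same computations as Theorem 1. If all customers are regular, the candidate is feasible. Otherwise the first customer that is not regular yields a violated constraint. □

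### A.4 Proofs of Section 5.2 (formulations that keep all feasible candidates)

*Proof of Theorem 4.* We construct a tree with *centers* $v_1,\dots,v_I$. Each center has two neighbors of *type* $d$ for each of the depots $d=1,\dots,b$. The type-1 neighbors of $v_j$ are $u_{j-1}$ and $u_j$, so consecutive centers share one neighbor. All neighbors of other types are leaves. The tree has $2bI+1\le n$ nodes. Each remaining customer is served by one single-customer route.

Let $M\in\{0,1\}^{b\times I}$. Define $p^M$ by the edges of the tree and by

$$x_{du}=\deg(u)\ \text{ for each node }u\text{ of type }d,\qquad x_{dv_j}=2M_{dj}\ \text{ for } d\le b .$$

All other depot edges have value zero, $y=0$ on the tree, and $z$ is given by (1b) and (1c).

Each $p^M$ is feasible. Let $u,u'$ be the type-$d$ neighbors of $v_j$. If $M_{dj}=0$, use the route $(d,u,v_j,u',d)$. If $M_{dj}=1$, use the routes $(d,u,v_j,d)$ and $(d,u',v_j,d)$. Altogether there are at most $n$ routes, and the capacity is not binding.

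Consider the $2^{(b-1)(I-1)}$ matrices whose row and column sums are all even. The only entries of $p^M$ that depend on $M$ are

$$x_{dv_j}=2M_{dj},\qquad z_{v_j}=b+\sum_dM_{dj},\qquad z_d=I+y(N(d))+\sum_jM_{dj}\quad(d\le b).$$

So the corresponding points $p^M$ are congruent modulo 2. The midpoint of any two of them is integral and hence a candidate.

If the two matrices differ at position $(d,j)$, the midpoint has $x_{dv_j}=1$. Suppose that routes realize it. At a non-center $u$ of the tree, there are as many depot-edge traversals as customer edges. So every route visiting $u$ uses a depot edge at $u$, and it belongs to the depot given by the type of $u$. Routes from $d$ therefore use exactly two customer edges at $v_j$. Together with $x_{dv_j}=1$, they use three edges at $v_j$, which is impossible.

Finally, let $P$ be a lossless formulation with $k<(b-1)(I-1)$. Lift each of our points to a triple in $P$ with $w\in\mathbb Z^k$. Two of the vectors $w$ are congruent modulo 2. The midpoint of the two triples lies in $P$ and has integral $p$ and $w$. But its $p$ is infeasible, a contradiction. □

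*Proof of Corollary 2.* Apply Theorem 4 with $b=2$. A midpoint of two feasible candidates satisfies every valid linear inequality. □

*Proof of Theorem 5.* Fix an order of the depots. For each forest on $C$, fix roots and reserve for each customer $v$ a number of coordinates of $w$ equal to half its number of children, rounded down. This requires at most $\lfloor(n-1)/2\rfloor$ coordinates.

For a feasible candidate $p$, the coordinates of $v$ store the integers

$$w_{dv}=(f_{dv}-x_{dv})/2\qquad\text{for the depots } d \text{ with }|A_{dv}|\ge2,$$

in the fixed order. Unused coordinates are zero. Let $P$ be the convex hull of the finitely many pairs $(p,w)$ obtained in this way.

Let $(\bar p,\bar w)$ be an integer point of $P$. Write it as a convex combination, with positive weights, of such pairs $(p^j,w^j)$. Then $\bar p$ is a candidate. All $p^j$ have the same forest as $\bar p$, because the customer-edge variables are binary. We must show that $\bar p$ is feasible.

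**Step 1: the depots of the edges agree.** We show from the leaves upwards that $f^j_{dv}$ has a value $f_{dv}$ independent of $j$, and that $\bar x_{dv}\equiv f_{dv}\pmod2$. The first claim implies that $\gamma_v$ does not depend on $j$.

By induction, $\alpha_d=|A^j_{dv}|$ does not depend on $j$. Put $\varepsilon^j_d=f^j_{dv}-\alpha_d\in\{0,1\}$, so that $\sum_d\varepsilon_d^j=\kappa_v$.

- If $\alpha_d\ge2$, then $\varepsilon^j_d=x^j_{dv}+2w^j_{dv}-\alpha_d$, and $w^j_{dv}$ occupies the same coordinate for all $j$.
- If $\alpha_d=0$, then $\varepsilon^j_d=x^j_{dv}$ by (T1).

In both cases the weighted mean of the $\varepsilon^j_d$ is an integer. So they all have the same value $\varepsilon_d$, and $\bar x_{dv}\equiv\alpha_d+\varepsilon_d$.

It remains to treat $J=\{d:\alpha_d=1\}$. The sum of $\varepsilon_d^j$ over $J$ does not depend on $j$. If it is zero, then $x^j_{dv}=f^j_{dv}=1$ for all $d\in J$ and all $j$, and we are done.

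If it is one, then $\kappa_v=1$, and each vector $(x^j_{dv}-1)_{d\in J}$ is a signed unit vector, supported on the depot with $\varepsilon^j_d=1$. The weighted mean of these vectors is integral. Its coordinate sum is odd, by (1b) and because $\bar x_{dv}\equiv\alpha_d$ for $d\notin J$. A nonzero integer point of the $\ell_1$-unit ball is a vertex of that ball. So all these vectors coincide, and both claims follow.

**Step 2: the tests hold.** Averaging gives $\bar x_{dv}\le f_{dv}$. So, as far as the check on $\bar p$ proceeds, (T1) holds and yields the same depots as for the $p^j$.

Suppose that $\bar p$ fails (T2) or (T3) somewhere, and take $H$, $U$ and the $d_i$ from Lemma 4. Then

$$L(p)=z(S\setminus U)+\tfrac12\sum_{i\in U}\big(f_{d_ii}+x_{d_ii}\big)$$

is an affine function with $L(\bar p)<\rho(H,q^U)$.

Take routes that realize $p^j$, restrict them to $H$, and cancel the deliveries to $U$. At a node $i\in U$, only multi-customer routes from $d_i$ use edges of $H$. All other visits to $i$ become single-node paths with load zero, and we delete them. What remains is a cover of $(H,q^U)$ of size $L(p^j)$. Hence $L(p^j)\ge\rho(H,q^U)$ for all $j$, and averaging gives a contradiction. By Theorem 1, $\bar p$ is feasible. □
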